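\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}

\journal{--}

\begin{document}

\begin{frontmatter}

\title{The Partner Units Configuration Problem:\\ A Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The partner units problem (PUP) asks for a placement of indicators and sensors on a given set of units, each of which can host UCAP elements of each type and communicate with IUCAP other units. Teppan and Friedrich showed that the PUP is NP-complete for fixed UCAP $\geq 1$ and fixed IUCAP $\geq 3$, and also when either capacity belongs to the input. This paper gives a shorter proof of their result. One reduction from bin packing covers all these fixed pairs of capacities. It rests on two counting lemmas and needs no case distinction or induction on the capacities.
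\end{abstract}

\end{frontmatter}

\section{Introduction}

The partner units problem (PUP) is a configuration problem from industry \citep{falkner}. It has long served as a test case for constraint programming, SAT solving and Answer Set Programming \citep{aschinger:opt,dodaro,voboril}.

In the railway application, an occupancy indicator computes its signal from the data of several wheel sensors. Each indicator and each sensor has to be wired to a processing unit, which has room for UCAP indicators and UCAP sensors. If an indicator needs a sensor on another unit, the two units become partners. No unit may have more than IUCAP partners. The question is whether the available units can be wired in this way. Since both capacities are properties of the hardware, it is natural to treat them as constants.

\citet{aschinger:tackling} reduced bin packing to the PUP with IUCAP $=0$ and UCAP in the input. They also gave a polynomial-time algorithm for connected input graphs with IUCAP $=2$ and fixed UCAP. \citet{tf} established NP-completeness for fixed capacities with IUCAP $\geq 3$, and for the remaining cases in which a capacity belongs to the input. The complexity of the PUP is treated further by \citet{tfg} and \citet{teppan}. The full texts of these two articles were not available to us, so our comparisons refer to the 2013 paper.

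For fixed capacities, Teppan and Friedrich determine element by element how their gadgets can be placed. They do this for UCAP $=1$ and IUCAP $=3$, lift the argument to larger UCAP, introduce further gadgets for IUCAP $=4$ and IUCAP $=5$, and finish by induction on IUCAP.

We keep the plan of their reduction. Items are paths, bins consist of partly filled units whose spare connections are taken up by gadgets, and the supply of units leaves the items no other place to go. Our gadget, which we call a plug, also occurs inside their gadgets for IUCAP $=3$ and IUCAP $=4$. The simplification lies in two points:

\begin{enumerate}
\item We never need to know how a plug is placed, only that it fills the units it occupies. Attached by a single edge, it then takes up a connection. A larger IUCAP just calls for more plugs.
\item A bin is an ordinary cycle with plugs attached, whatever the value of UCAP. A count of connections shows that no two cycle elements can share a unit. Hence nothing has to be lifted from UCAP $=1$.
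\end{enumerate}

Section 2 contains the complete proof. The only result it takes from the literature is the strong NP-completeness of bin packing. Section 3 concludes.

\section{Complexity of the PUP}

We abbreviate UCAP by $c$ and IUCAP by $d$. Indicators and sensors are the two types of \emph{elements}.

\begin{definition}
A PUP instance consists of a bipartite \emph{input graph} with indicators $I$, sensors $S$ and edges $E\subseteq I\times S$, a set $U$ of units, and integers $c\geq 1$ and $d\geq 0$. Under a placement $f\colon I\cup S\to U$, two distinct units are \emph{partners} if some edge joins an element on one to an element on the other. The placement is a \emph{solution} if
\begin{itemize}
\item each unit hosts at most $c$ indicators and at most $c$ sensors, and
\item each unit has at most $d$ partners.
\end{itemize}
The PUP asks whether a solution exists.
\end{definition}

We say that a unit has $c$ \emph{slots} of each type, and we write $N[u]$ for the set consisting of the unit $u$ and its partners. In a solution, all neighbours of an element $x$ lie on $N[f(x)]$, and $|N[f(x)]|\leq d+1$.

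A placement can be checked in polynomial time, so all variants considered below belong to NP. For hardness we use \emph{bin packing}: given positive integers $a_1,\dots,a_n,b,k$, can items of sizes $a_1,\dots,a_n$ be distributed over $k$ bins so that the sizes in each bin sum to at most $b$? This problem is NP-complete even when all numbers are written in unary \citep[problem SR1]{garey}, and we always use this encoding. Items will be represented by chains. A \emph{chain of size $a$} is a path on $a$ sensors and $a$ indicators.

We first treat the easy case in which UCAP belongs to the input. The bins are those of \citet{aschinger:tackling} for $d=0$. For $d\geq1$ they are the ones that \citet{tf} use for $d=2$, written for general $d$.

\begin{theorem}\label{thm:variable}
For every fixed IUCAP $=d\geq 0$, the PUP with UCAP in the input is NP-complete.
\end{theorem}

\begin{pf}
Represent item $j$ by a chain of size $a_j$. If $d=0$, take $k$ units and $c=b$. Each chain must lie on a single unit, so solutions are exactly packings.

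If $d\geq1$, take $k(d+1)$ units and $c=b+1$, and add $k$ disjoint copies of the complete bipartite graph $K_{cd+1,cd+1}$. A copy placed on $d+1$ units leaves $b$ free slots of each type, and these units cannot have more than $d$ partners among themselves. So every packing gives a solution.

Conversely, take a solution, and let $W$ be the set of units hosting the sensors of one copy. Since $|W|\geq d+1$, every indicator $x$ of this copy satisfies $N[f(x)]=W$, and $|W|=d+1$. The indicators thus lie in $W$. They need $d+1$ units, so $N[u]=W$ for all $u\in W$. A connected component of the input graph that meets $W$ therefore lies entirely on $W$. The $b$ remaining slots of each type are too few for a second copy. Hence the $k$ sets $W$ partition $U$, and each holds whole chains of total size at most $b$. This is a packing. \hfill$\square$
\end{pf}

We now turn to the main case. Fix $c\geq1$ and $d\geq3$.

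\begin{definition}
A \emph{plug} has $c(d+1)$ indicators and $c(d+1)$ sensors. Of each type, $c(d-1)$ elements are \emph{inner} and $2c$ are \emph{outer}. An indicator and a sensor of the plug are adjacent unless both are outer.
\end{definition}

\begin{lemma}\label{lem:plug}
If the input graph contains a plug, then every solution places the plug on exactly $d+1$ units, and the plug fills all their slots.
\end{lemma}

\begin{pf}
Let $W_I$ and $W_S$ be the sets of units hosting the plug's indicators and sensors, respectively. Both have at least $d+1$ members. Let $A\subseteq W_I$ and $B\subseteq W_S$ be the corresponding sets for the inner elements. Both have at least $d-1$ members. An inner element is adjacent to all plug elements of the other type, so
\[
N[u]=W_S \quad (u\in A), \qquad N[u]=W_I \quad (u\in B).
\]
In particular, $|W_I|=|W_S|=d+1$ and $A\cup B\subseteq W_I\cap W_S$. If $A$ and $B$ share a unit $u$, then $W_I=N[u]=W_S$. Otherwise $|A\cup B|\geq 2(d-1)\geq d+1$, and again $W_I=W_S$. These $d+1$ units have exactly as many slots as the plug has elements. \hfill$\square$
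\end{pf}

\begin{definition}
A \emph{ring of size $b$} is a cycle $x_1y_1x_2y_2\dots x_by_b$ with indicators $x_i$ and sensors $y_i$, in which each of the $2b$ \emph{ring elements} carries $d-2$ plugs of its own. The element is joined to each of its plugs by one edge, which ends in an outer element of the opposite type.
\end{definition}

Figure \ref{fig:ring} shows the intended placement of a ring. The next lemma says that rings cannot be squeezed onto fewer units.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[full/.style={circle,fill,inner sep=2pt},
                    ring/.style={draw,rectangle,minimum size=7mm}]
\foreach \j/\lab in {1/x_1,2/y_1,3/x_2,4/y_2}{
  \node[ring] (r\j) at (2*\j,0) {$\lab$};
  \node[full] (a\j) at (2*\j,0.9) {};
  \node[full] (b\j) at (2*\j-0.5,1.4) {};
  \node[full] (c\j) at (2*\j+0.5,1.4) {};
  \node[full] (d\j) at (2*\j,1.9) {};
  \draw (r\j)--(a\j)--(b\j)--(d\j)--(c\j)--(a\j);
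  \draw (b\j)--(c\j);
}
\draw (r1)--(r2)--(r3)--(r4);
\draw[dashed] (0.7,0)--(r1);
\draw[dashed] (r4)--(9.3,0);
\end{tikzpicture}
\caption{Units and partners along a ring, for IUCAP $=3$ and any UCAP. Dots are units filled by plugs. Each square is a unit with one ring element.}
\label{fig:ring}
\end{figure}

\begin{lemma}\label{lem:ring}
If the input graph contains disjoint rings of size $b\geq4$, together with their plugs, then no solution places two of their ring elements on the same unit.
\end{lemma}

\begin{pf}
Call a unit \emph{plain} if it hosts no plug element. By Lemma \ref{lem:plug}, ring elements lie on plain units, and different plugs occupy disjoint sets of units. A unit with $r$ ring elements therefore has at least $r(d-2)$ partners that are not plain. Call it \emph{crowded} if $r\geq2$. A crowded unit hosts at most $d/(d-2)\leq3$ ring elements and has at most $d-2(d-2)\leq1$ plain partners.

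Suppose that $u$ is crowded. On a ring that meets $u$, take a maximal run of consecutive elements placed on $u$. The run has at most three elements, so the elements just before and just after it are distinct. Both lie on the only plain partner $v$ of $u$. Thus $v$ is crowded too, and its only plain partner is $u$. Walking around the ring, we can now never leave $\{u,v\}$. But these two units host at most six ring elements, and the ring has at least eight. \hfill$\square$
\end{pf}

\begin{theorem}\label{thm:fixed}
For every fixed UCAP $=c\geq1$ and every fixed IUCAP $=d\geq3$, the PUP is NP-complete.
\end{theorem}

\begin{pf}
Take a bin packing instance. Multiplying $b$ and all item sizes by four, we may assume $b\geq4$. Put $q=2c-1$. The PUP instance consists of
\begin{enumerate}
\item a ring of size $b$, with its plugs, for each of the $k$ bins;
\item a chain of size $qa_j$ for each item $j$;
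\item one unit per ring element and $d+1$ units per plug, that is,
\[
|U|=2bk\bigl(1+(d-2)(d+1)\bigr).
\]
\end{enumerate}
The input graph is the disjoint union of these rings and chains. As the numbers are in unary, the construction takes polynomial time.

\emph{A solution gives a packing.} By Lemmas \ref{lem:plug} and \ref{lem:ring}, each plug fills $d+1$ units and each ring element takes one further unit. This accounts for all of $U$, so the chains lie on the units of the ring elements. Such a unit already has $d$ partners: $d-2$ units of plugs and the units of the two neighbouring ring elements. It can have no others. Hence each chain, being connected, stays on the $2b$ units of a single ring. The ring leaves $2bc-b=qb$ indicator slots free on these units, and the chain of item $j$ needs $qa_j$ of them. So the items on each ring have total size at most $b$.

\emph{A packing gives a solution.} For each plug, fill $d-1$ units with its inner elements and two units with its outer elements. The two outer units are not partners, so each has a connection to spare for the edge to the ring. Give every ring element a unit of its own. Now every unit has at most $d$ partners.

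It remains to place the chains. On a given ring, the partners $f(x_i)$ and $f(y_i)$ together have $q$ free slots of each type. List these slots with alternating types, starting with a sensor slot of $f(x_i)$ and ending with an indicator slot of $f(y_i)$. Concatenate the lists for $i=1,\dots,b$. The result is an alternating list of $2qb$ slots in which consecutive slots lie on the same unit or on partners. Lay the chains of the items in the corresponding bin along this list, one after another, each starting with its sensor end. They fit, because they have at most $2qb$ elements in total, and they create no new partners. \hfill$\square$
\end{pf}

\begin{corollary}\label{cor:all}
The PUP is NP-complete if at least one of UCAP and IUCAP belongs to the input. The other may be fixed to any value, with UCAP $\geq1$ and IUCAP $\geq0$.
\end{corollary}

\begin{pf}
If UCAP belongs to the input, the problem contains a case of Theorem \ref{thm:variable}. If only IUCAP does, it contains a case of Theorem \ref{thm:fixed}. \hfill$\square$
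\end{pf}

\section{Conclusions}

The NP-completeness results of \citet{tf} follow from two short reductions. One covers UCAP in the input. The other covers every fixed UCAP $\geq1$ and IUCAP $\geq3$, and uses only that a plug fills its units and that ring elements cannot share a unit.

As in the original proof, the constructed input graphs are disconnected and the number of available units is part of the instance. No claim is made here about connected input graphs, about an unlimited supply of units, or about fixed UCAP with fixed IUCAP $\leq2$.

\end{document}
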